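# Hardness of properly learning functions of k decision lists under smooth distributions

Claude

*Autonomous unpublished manuscript*

**Summary:** Sakai, Takimoto and Maruoka proved that, for constant $k$, Boolean functions of $k$ terms are properly learnable in polynomial time under $p$-smooth distributions whenever $p\ge 1/\mathrm{poly}(n)$. We show that terms cannot be replaced by decision lists in this theorem. For every fixed $k\ge16$ and $\gamma>0$, functions of $k$ decision lists are not properly learnable at $p=n^{-\gamma}$ unless NP = RP. Under the randomized exponential time hypothesis, polynomial-time proper learning already fails for every $p=o(1/\log\log n)$. Both bounds hold for product distributions, with membership queries, and with hypotheses of up to $k+\lfloor k/16\rfloor-1$ lists. The second bound is close to optimal in that, for constant $p$, we give a proper learner with error $\varepsilon$ and running time $n^{O(1)}(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. For functions of two threshold functions, we show that proper learning from examples is NP-hard even at $p=1-n^{-1/2+\gamma}$, for $0<\gamma<1/2$.

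## 1 Introduction

A class that is easy to learn may become hard once a few of its members are combined and the hypothesis is required to have the same form. Pitt and Valiant [9] showed this for disjunctions of terms, and Blum and Singh [4] for other fixed symmetric functions of terms. Sakai, Takimoto and Maruoka [11] considered the classes $\mathcal F_k\circ\mathcal C^k$, whose members are arbitrary Boolean functions of $k$ members of a class $\mathcal C$. They introduced $p$-smooth distributions, under which flipping a bit changes the probability of a vector by a factor of at most $1/p$. These distributions are called locally smooth in [2]. The theorem of [11] says that, when $\mathcal C$ is the class of terms, $k$ is constant and $p\ge1/\mathrm{poly}(n)$, proper learning takes polynomial time.

We ask how far $\mathcal C$ can be enlarged. The natural next candidate is the class of decision lists with one literal in each test. A term is such a list in which all tests have output 0. Rivest's algorithm [10] learns one list properly, and it learns a function of $k$ lists improperly, in polynomial time under every distribution. In both respects lists behave like terms.

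The known lower bounds do not decide this case. Ghoshal and Saket [7] proved that 2-term DNF is NP-hard to learn weakly by any function of constantly many threshold functions. This settles the distribution-free problem for both terms and lists, but the hard targets are ones that the algorithm of [11] learns under smooth distributions. Aizenstein, Hegedüs, Hellerstein and Pitt [1] derived hardness of query learning from the hardness of deciding whether a known function has a representation of a given form, for example as a union of three halfspaces. We follow their general approach. In our setting, however, the learner is free to choose the outer function. We know of no earlier lower bound for functions of constantly many decision lists that holds under smooth distributions or with membership queries.

In this paper we show that, for each fixed $k\ge16$, the theorem of [11] fails for decision lists unless NP = RP (Theorem 1). Under the randomized exponential time hypothesis (rETH), it fails as soon as $p=o(1/\log\log n)$ (Theorem 2). These bounds use a small error parameter $\varepsilon$; as in [11], a learner must be polynomial in $1/\varepsilon$.

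We then give a proper learner that is almost polynomial for constant $p$ (Theorem 3). For targets that take each value with probability at least $\varepsilon$, the upper and lower bounds nearly meet. With
$$\Lambda=p^{-1}\log\frac4{\varepsilon p},$$
time $n^{O(1)}2^{O(\Lambda\log\Lambda)}$ suffices, while for $k\ge16$ time $\mathrm{poly}(n,1/\varepsilon)\,2^{o(\Lambda/\log\Lambda)}$ would contradict rETH. The dependence on $1/p$, polynomial for terms, thus becomes essentially exponential for lists. Finally, a short reduction from [7] shows that threshold functions remain hard when $p$ tends to 1 (Theorem 4).

We do not determine whether polynomial time is possible for lists when $p$ is constant, when $2\le k\le15$, or when the hypothesis may use a much larger constant number of lists.

## 2 Preliminaries

Let $\Sigma=\{0,1\}$. A vector in $\Sigma^n$ is identified with the set of variables that it sets to 1, and a Boolean function with the set of vectors that it accepts. Logarithms are to base 2. The number $k$ is fixed, and constants in $O(\cdot)$ may depend on it.

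**Definition 1** *A decision list is a sequence of tests $(y_1,b_1),\dots,(y_s,b_s)$ followed by a default bit, where the $y_j$ are literals on distinct variables and $b_j\in\Sigma$. Its value is $b_j$ for the first true $y_j$, and the default bit if there is none. A list is positive if none of its literals is negated. The class $\mathcal F_{k\text{-list}}$ consists of the functions $g(\ell_1,\dots,\ell_k)$, where $g:\Sigma^k\to\Sigma$ is arbitrary and the $\ell_i$ are decision lists.*

The next two definitions follow [11].

**Definition 2** *For $0<p\le1$, a distribution $D$ on $\Sigma^n$ is $p$-smooth if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one bit. For a nonconstant target $f$, let $D^+$ and $D^-$ be $D$ conditioned on $f=1$ and on $f=0$. We write $\mathcal S_p$ for the class of pairs $(D^+,D^-)$ that arise from $p$-smooth distributions.*

**Definition 3** *A function $h$ $\varepsilon$-approximates $f$ if $D^+(h=0)<\varepsilon$ and $D^-(h=1)<\varepsilon$. An algorithm learns $\mathcal F$ by $\mathcal H$ under $\mathcal S_p$ if, for every target in $\mathcal F$ and every pair in $\mathcal S_p$ for it, the following holds. Given $n,p,\varepsilon$ and oracles* POS *and* NEG *that sample $D^+$ and $D^-$, it outputs with probability at least $9/10$ an $\varepsilon$-approximation represented as a member of $\mathcal H$. Learning is proper if $\mathcal H=\mathcal F$.*

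Polynomial time means polynomial in $n$ and $1/\varepsilon$. The confidence can be raised in the usual way, by repetition and testing. A membership query returns the value of the target at a vector chosen by the learner.

We use rETH through the following standard consequence of the sparsification lemma [8]: for some $c_0>0$, no bounded-error algorithm decides 3-colorability of graphs with $N$ edges in time $O(2^{c_0N})$.

We may assume that a positive list tests every variable, by appending the missing variables with the default output. The *exit* of a nonempty set $S$ in such a list is the first variable of the list that belongs to $S$. The following is immediate.

**Proposition 1** *Let $\ell$ be a positive list.*

(a) *If $S'\subseteq S$ contains the exit of $S$, then $\ell(S')=\ell(S)$.*

(b) *For all $S$ and $S'$, $\ell(S\cup S')\in\{\ell(S),\ell(S')\}$.*

**Proposition 2** *Let $D$ be $p$-smooth.*

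(a) *Conditioned on values of any other variables, a variable takes each value with probability between $p/2$ and $2^{-p}$. Hence a satisfiable term with $j$ literals has probability between $(p/2)^j$ and $2^{-pj}$.*

(b) *Draw $v$ from $D$ and overwrite $j$ given coordinates with given values. The result lies in a set $E$ with probability at most $(2/p)^jD(E)$.*

**Proof:** The conditional probabilities lie between $p/(1+p)$ and $1/(1+p)$, and $1+p\ge2^p$. For (b), a resulting vector $u$ has $2^j$ preimages, each of probability at most $p^{-j}D(u)$. □

## 3 Reduction

Fix $k\ge16$ and put
$$q=\lfloor k/16\rfloor,\qquad K=k+q-1,\qquad M=2^{K+1}.$$
Let $G$ be a graph with $N\ge2$ edges and no isolated vertices. We construct a function $f^*$ that can be evaluated without knowing a coloring of $G$. It belongs to $\mathcal F_{k\text{-list}}$ if $G$ is 3-colorable, and it lies outside $\mathcal F_{K\text{-list}}$ otherwise.

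The construction has two parts. First we arrange $G$ so that four linear orders can recognize its edges. Lists that follow these orders can report the colors of adjacent vertices, and an outer function $\varphi$ can compare the colors. A learner could avoid the comparison by choosing another outer function. The second part prevents this: long alternating prefixes on the lists force every representation to use $\varphi$.

**Definition 4** *A 4-track layout is a graph whose vertex set $A$ is partitioned into four linearly ordered independent sets $A_1,\dots,A_4$, called tracks, with no crossing. A crossing is a pair of edges $ab'$ and $a'b$ with $a<a'$ in one track and $b<b'$ in another. A map $\chi:A\to\{1,2,3\}$ is good if the ends of every edge between $A_2$ and $A_3$ receive different colors, and the ends of every other edge receive equal colors.*

Track layouts are studied in [5]. Dujmović and Wood [6] showed that every graph has a 4-track subdivision with logarithmically many new vertices per edge. We prove the variant that we need.

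**Lemma 1** *From $G$ one can construct in polynomial time a 4-track layout with $O(N\log N)$ vertices that has a good map if and only if $G$ is 3-colorable.*

**Proof:** Order the vertices of $G$, number its edges $0,\dots,N-1$, and put $\tau=\lceil\log N\rceil$. A half-edge is a vertex together with an incident edge. Let $H_0$ be the sequence of all half-edges, sorted by vertex.

For $1\le t\le\tau$, split $H_{t-1}$ into the subsequences $H_t^0$ and $H_t^1$ according to the $t$-th least significant bit of the edge number. Let $H_t$ be $H_t^0$ followed by $H_t^1$. This is radix sort, so $H_\tau$ is sorted by edge number. Split $H_\tau$ into the subsequence $H^0_{\tau+1}$ of the first half-edges of the edges and the subsequence $H^1_{\tau+1}$ of the second ones. The tracks are the following concatenations, in which every piece is a fresh copy:
$$A_1=H_0H_1\cdots H_\tau,\quad A_2=H^0_1\cdots H^0_{\tau+1},\quad A_3=H^1_1\cdots H^1_{\tau+1},\quad A_4=V(G)H_1\cdots H_\tau .$$

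Join each vertex of $V(G)$ to its half-edges in $H_0$. Join copies of the same half-edge between the following pieces, for $b=0,1$:

- $H_{t-1}$ in $A_1$ and $H_t^b$, for $1\le t\le\tau+1$;
- $H_t^b$ and $H_t$ in $A_4$, for $1\le t\le\tau$;
- $H_t$ in $A_4$ and $H_t$ in $A_1$, for $1\le t\le\tau$.

Finally, join the two half-edges of each edge of $G$ in $H^0_{\tau+1}$ and $H^1_{\tau+1}$.

Between any two tracks, the edges respect both the order of the pieces and the order within pieces, so there is no crossing. The equality edges form one component for each vertex of $G$, consisting of that vertex and all copies of its half-edges. The edges between $A_2$ and $A_3$ join these components exactly as the edges of $G$ do. □

Fix this layout. For each $i$, extend the order of $A_i$ to a linear order $\prec_i$ on $A$. A vertex $b\notin A_i$ is placed after its last neighbor in $A_i$ and before the next element of $A_i$. If it has no neighbor in $A_i$, it is placed before all of $A_i$. Ties are broken arbitrarily.

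Given a set $S$, say that track $i$ is *active* if the $\prec_i$-first element of $S\cap A$ exists and lies in $A_i$. That element is the *leader* of the track. Let $\alpha_i(S)=1$ if track $i$ is active, and $\alpha_i(S)=0$ otherwise.

**Lemma 2**

(a) *If $S\cap A$ is a single vertex or an edge, the active tracks are exactly those that meet $S$.*

(b) *For every $S$, the leaders of any two active tracks are adjacent.*

**Proof:** For $a\in A_i$ and $b\notin A_i$, we have $a\prec_i b$ exactly when $b$ has a neighbor $a'\ge a$ in $A_i$. This gives (a).

For (b), let $a\in A_i$ and $b\in A_j$ be leaders. Then $a\prec_i b$ and $b\prec_j a$, so there are edges $a'b$ and $ab'$ with $a'\ge a$ and $b'\ge b$. These edges do not cross, so $a'=a$ or $b'=b$. □

The outer function $\varphi$ has 16 arguments, $\sigma_i$ and $w_{i,c}$ for $1\le i\le4$ and $1\le c\le3$. It takes the value 1 exactly when both of the following hold.

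(C1) For every $i$, $w_{i,1}+w_{i,2}+w_{i,3}=\sigma_i$ as integers.

(C2) Whenever $i\ne j$ and $w_{i,c}=w_{j,c'}=1$, we have $c\ne c'$ if $\{i,j\}=\{2,3\}$, and $c=c'$ otherwise.

The function $\varphi$ depends on all its arguments, since it is 1 at the zero vector and 0 at every unit vector.

A *block* is a set $B$ of $M$ new variables numbered $1,\dots,M$. Let $\pi_B(S)$ be the least number of a variable in $S\cap B$, taken modulo 2, and let $\pi_B(S)=0$ if $S\cap B$ is empty. This is a positive list with alternating outputs.

Take one variable for each vertex in $A$, four blocks $Y_i$, and twelve blocks $Z_{i,c}$ whose union is $Z$. Define
$$F(S)=\begin{cases}\varphi\big((\pi_{Y_i}(S))_i,\ (\pi_{Z_{i,c}}(S))_{i,c}\big)&\text{if }S\cap Z\ne\emptyset,\\ 1&\text{if }S\cap Z=\emptyset\text{ and }\pi_{Y_i}(S)=\alpha_i(S)\text{ for all }i,\\ 0&\text{otherwise.}\end{cases}$$

Let $f$ be the exclusive OR of $q$ copies of $F$ and of $k-16q$ further lists $\pi_B$, all on disjoint variables. Thus $f$ has exactly $k$ blocks.

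To obtain $f^*$, take $K+1$ duplicates of the variable set of $f$, and replace each variable of $f$ by the OR of its duplicates. The function $f^*$ has $L=O(N\log N)$ variables and can be evaluated in polynomial time from $G$. Figure 1 uses it to turn a learner into a test for 3-colorability.

> **Algorithm** COLOR$(G,n,p)$, where $n\ge L$ and $1/p$ is an integer:
>
> 1. Construct $f^*$ and add $n-L$ irrelevant variables.
> 2. Let $D$ set each variable to 1 independently with probability $p/(1+p)$. Put $\mu=p^{3k}4^{-\lceil pL\rceil}$ and $\varepsilon=\mu/10$.
> 3. Run the learner with parameters $n,p,\varepsilon$. Simulate POS and NEG by rejection sampling from $D$, and answer membership queries by evaluating $f^*$. Reject unless the output $h$ is a function of at most $K$ lists.
> 4. Fix the irrelevant variables in $h$ to values drawn from $D$.
> 5. Accept if and only if the restricted $h$ agrees with $f^*$ on all sets of size at most $3k$.

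Figure 1: Algorithm COLOR

## 4 Correctness

**Lemma 3** *If $G$ is 3-colorable, then $f^*$ is a function of $k$ positive lists.*

**Proof:** Let $\chi$ be a good map. Define a list $\ell_{i,c}$ with default 0 and three consecutive parts:

1. the tests of $\pi_{Z_{i,c}}$;
2. the remaining variables of $Z$, each with output 0;
3. the vertices in the order $\prec_i$, where $a$ has output 1 exactly when $a\in A_i$ and $\chi(a)=c$.

We claim that $F=\varphi((\pi_{Y_i})_i,(\ell_{i,c})_{i,c})$. If $S$ meets $Z$, then $\ell_{i,c}(S)=\pi_{Z_{i,c}}(S)$ and the claim holds. Otherwise, $\ell_{i,c}(S)=1$ exactly when track $i$ is active and its leader has color $c$. Condition (C2) then holds by Lemma 2(b), and (C1) says that $\pi_{Y_i}(S)=\alpha_i(S)$ for all $i$. This proves the claim.

Hence $f$ is a function of $k$ positive lists. Replacing each test by consecutive tests of its duplicates gives $f^*$. □

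For the converse we examine $f$ on a special family of inputs. Let $s=(s_B)\in\{1,\dots,M\}^k$ be indexed by the blocks. Let $S(s)$ consist of all vertex variables of all copies of $F$, together with the variables numbered at least $s_B$ in each block $B$. Then
$$f(S(s))=\Phi(s\bmod2),\tag{1}$$
where $\Phi$ is the exclusive OR of $q$ copies of $\varphi$ and $k-16q$ further bits. In particular, $\Phi$ depends on all $k$ arguments.

A *box* is a product of $k$ integer intervals. A positive list is *localized* on a box if, as $s$ ranges over the box, the exit of $S(s)$ either stays in one block or is always the same vertex variable. If the exit stays in block $B$, the value of the list on the box depends only on $s_B$.

**Lemma 4** *Given a positive list and a box with sides $[u_B+1,u_B+2t]$, one can replace every side by its lower or upper half so that the list is localized on the resulting box.*

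**Proof:** Put $s^*_B=u_B+t$ and let $x$ be the exit of $S(s^*)$. Every variable before $x$ in the list belongs to some block $B$ and has number less than $u_B+t$.

If $x$ is a vertex variable, take all upper halves. On the new box, every variable before $x$ is absent, so the exit is $x$.

If $x$ belongs to a block $B$, take the lower half for $B$ and the upper half for every other block. On the new box $x$ is present, and every earlier variable outside $B$ is absent. So the exit lies in $B$. □

**Lemma 5** *If $f$ is a function of $K$ positive lists, then $G$ is 3-colorable.*

**Proof:** Start from $\{1,\dots,M\}^k$ and apply Lemma 4 once for each list. We obtain a box on which all $K$ lists are localized. Each side has the form $\{2u+1,2u+2\}$, so its odd element is the smaller one.

By (1), the value of $f$ on this box depends on every coordinate. Hence each block $B$ has a list $h_B$ whose exit stays in $B$ and whose value is not constant on the box. After complementing the outputs of $h_B$ if necessary, and adjusting the outer function, we have
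$$h_B(S(s))=s_B\bmod2\quad\text{on the box.}\tag{2}$$
Only $K-k=q-1$ lists remain, and each has its exits in at most one copy of $F$. Choose a copy that contains no exit of a remaining list. From now on $A$, $Y_i$ and $Z_{i,c}$ refer to this copy.

We first identify the outer function on this copy. Let $s^0$ be the point of the box whose coordinates are all odd. Write $S(s^0)=W\cup R$, where $W$ is the part inside the chosen copy and $R$ is the rest. Apart from the sixteen lists $h_{Y_i}$ and $h_{Z_{i,c}}$, every list has the exit of $W\cup R$ in $R$. By Proposition 1(a), each such list is constant on the inputs $S\cup R$ with $S\subseteq W$. Also, $f(S\cup R)\oplus F(S)$ is constant. So there is a function $\psi$ with
$$F(S)=\psi\big((h_{Y_i}(S\cup R))_i,\ w(S)\big)\quad\text{for all }S\subseteq W,\tag{3}$$
where $w(S)=(h_{Z_{i,c}}(S\cup R))_{i,c}$.

Varying the sixteen coordinates of this copy within the box produces inputs $S\cup R$ with $S\subseteq W$. By (2), these inputs give all $2^{16}$ arguments of $\psi$, and the first case in the definition of $F$ shows that $\psi=\varphi$.

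We now apply (3) to sets that avoid $Z$. For $I\subseteq\{1,2,3,4\}$, let $Y(I)$ be the part of $S(s)$ in $Y_1\cup\dots\cup Y_4$, where $s$ is a point of the box with $s_{Y_i}$ odd exactly for $i\in I$. Since the odd element of each side is the smaller one,
$$Y(I)\cup Y(I')=Y(I\cup I').$$
For any $X\subseteq A$, Proposition 1(a) and (2) show that $h_{Y_i}(X\cup Y(I)\cup R)=1$ exactly when $i\in I$. The same is true of $\pi_{Y_i}$.

For $a\in A_i$, put $S_a=\{a\}\cup Y(\{i\})$. Lemma 2(a) gives $F(S_a)=1$. By (3) and (C1), the vector $w(S_a)$ has exactly one nonzero entry, and its position has the form $(i,c)$. Define $\chi(a)=c$.

Let $ab$ be an edge with $a\in A_i$ and $b\in A_j$. Then $S_a\cup S_b=\{a,b\}\cup Y(\{i,j\})$, so $F(S_a\cup S_b)=1$ by Lemma 2(a). By Proposition 1(b), the vector $w(S_a\cup S_b)$ is zero outside the positions $(i,\chi(a))$ and $(j,\chi(b))$. By (C1), it is 1 at both positions. Condition (C2) now gives the required relation between $\chi(a)$ and $\chi(b)$. Thus $\chi$ is good, and $G$ is 3-colorable by Lemma 1. □

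**Lemma 6** *If some $h\in\mathcal F_{K\text{-list}}$ agrees with $f^*$ on all sets of size at most $3k$, then $G$ is 3-colorable.*

**Proof:** In each list of $h$, mark the variable of the first negated literal, if there is one. One of the $K+1$ duplicates of the variable set contains no marked variable. Set all other duplicates to 0. Each first negated literal becomes true, so it ends its list. We obtain a function $h'$ of $K$ positive lists that agrees with $f$ on all sets of size at most $3k$.

Given any set $S$, let $S'\subseteq S$ consist of the following elements, when they exist:

- the exits of $S$ in the $K$ lists;
- the lowest-numbered element of $S$ in each block;
- the $\prec_i$-first vertex of $S$ in each copy of $F$, for $i=1,\dots,4$.

Then $h'(S')=h'(S)$ and $f(S')=f(S)$, while $|S'|\le K+k+4q\le3k$. Hence $h'=f$, and Lemma 5 applies. □

**Lemma 7** *Suppose that an algorithm with membership queries learns $\mathcal F_{k\text{-list}}$ by $\mathcal F_{K\text{-list}}$ in $T$ steps, for the distribution and parameters of Figure 1. Then* COLOR *can be run in time $\mathrm{poly}(n,T,1/\varepsilon)$. It accepts with probability at least $3/4$ if $G$ is 3-colorable, and it never accepts otherwise. Moreover, $D$ is $p$-smooth and $\varepsilon\le D(f^*)\le1-\varepsilon$.*

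**Proof:** Adjacent vectors have probability ratio $p$ or $1/p$, so $D$ is $p$-smooth. Under the marginal of $D$ on the $L$ variables of $f^*$, every set of size at most $3k$ has probability at least $p^{3k}(1+p)^{-L}\ge\mu$.

We have $F(\emptyset)=1$, and $F(\{y\})=0$ for the first variable $y$ of $Y_1$. So $f^*$ takes both values on sets of size at most one, and each value has probability at least $\mu$. Stop and reject if the learner exceeds $T$ steps or if rejection sampling exceeds $100T/\mu$ draws. This gives the time bound, since step 5 examines $O(L^{3k})$ sets.

By Lemma 6, the algorithm accepts only 3-colorable graphs. If $G$ is 3-colorable, the target is legitimate by Lemma 3. The limit on draws is then exceeded with probability at most $1/100$, and the learner fails with probability at most $1/10$. When it succeeds, $D(h\ne f^*)<\mu/10$. By Markov's inequality, the restricted $h$ has error below $\mu$ except with probability at most $1/10$. In that case it is correct on every set examined in step 5. □

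**Theorem 1** *Let $k\ge16$, $K=k+\lfloor k/16\rfloor-1$ and $\gamma>0$. Unless* NP = RP*, no polynomial-time algorithm learns $\mathcal F_{k\text{-list}}$ by $\mathcal F_{K\text{-list}}$ under $\mathcal S_p$ with $p=n^{-\gamma}$. This holds even for known product distributions and with membership queries.*

**Proof:** Take $n=\max\{L,\lceil L^{1/\gamma}\rceil\}$ and run COLOR$(G,n,1/L)$. The distribution is $n^{-\gamma}$-smooth, because $1/L\ge n^{-\gamma}$, so the assumed learner applies. Both $n$ and $1/\varepsilon=40L^{3k}$ are polynomial in $N$. Lemma 7 puts 3-colorability in RP. □

**Theorem 2** *Assume rETH, and let $k\ge16$ and $K=k+\lfloor k/16\rfloor-1$. The following hold even for known product distributions, with membership queries, and for targets $f$ with $\varepsilon\le D(f)\le1-\varepsilon$.*

(a) *If $p(n)=o(1/\log\log n)$, no polynomial-time algorithm learns $\mathcal F_{k\text{-list}}$ by $\mathcal F_{K\text{-list}}$ under $\mathcal S_{p(n)}$.*

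(b) *No algorithm learns $\mathcal F_{k\text{-list}}$ by $\mathcal F_{K\text{-list}}$ under $\mathcal S_p$, for all $p$, in time $\mathrm{poly}(n,1/\varepsilon)\,2^{o(\Lambda/\log\Lambda)}$, where $\Lambda=p^{-1}\log(4/(\varepsilon p))$.*

**Proof:** For (a), fix a small rational $c>0$ and run COLOR$(G,n,p')$ with
$$n=2^{\lceil cN\rceil},\qquad 1/p'=\lceil(\log N)/c\rceil .$$
For large $N$ we have $n\ge L$ and $p'\ge p(n)$, so the assumed learner applies. Since $L=O(N\log N)$, we have $p'L=O(cN)$, and hence $1/\varepsilon=2^{O(cN)}$. Lemma 7 decides 3-colorability in time $2^{O(cN)}$, where the implied constant does not depend on $c$. For small enough $c$ this contradicts rETH.

For (b), take $n=L$ and $1/p=\lceil\sqrt L\,\rceil$. Then $\log(1/\varepsilon)=O(\sqrt L)=o(N)$ and $\Lambda=O(L)$, so $\Lambda/\log\Lambda=O(N)$. Lemma 7 gives running time $2^{o(N)}$. □

## 5 Learning algorithm

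In this section $k\ge1$ is any constant, $f=g(\ell_1,\dots,\ell_k)$ is any nonconstant target, and $D$ is $p$-smooth. The learner builds a set of candidates and selects one by testing. If neither value of $f$ is very rare, it finds a small set of variables and enumerates all lists on them. If one value is very rare, it covers that value by $k$ long terms.

We view the default of a list as a last position whose literal is TRUE. For a tuple $e=(e_1,\dots,e_k)$ of positions, one in each list, let $r_e$ be the conjunction of the literals at these positions. Let $u_e$ be the conjunction of the negations of all earlier literals. The *cell* $C_e=u_e\wedge r_e$ is the set of inputs on which the lists stop at $e$. There are at most $(n+1)^k$ cells, and $f$ is constant on each.

An input that satisfies $r_e$ stops at a tuple that is coordinatewise at most $e$. Testing the terms $r_e$ in lexicographic order therefore expresses $f$ as a decision list with at most $k$ literals per test, a familiar observation. By [10], a hypothesis of that form with error at most $\eta$ can be learned under any distribution in time $\mathrm{poly}(n^k,1/\eta)$.

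**Lemma 8** *Given $0<\beta\le1/2$, put $\lambda=p^{-1}\log(4/(\varepsilon\beta p))$. In time $n^{O(1)}2^{O(\lambda\log\lambda)}$ one can produce a set $\mathcal H_1\subseteq\mathcal F_{k\text{-list}}$ with the following property. If $\beta\le D(f)\le1-\beta$, then with probability at least $0.97$ it contains an $\varepsilon/2$-approximation of $f$.*

**Proof:** Let $v^j$ be $v$ with bit $j$ flipped, and let $I_j=D\{v:f(v)\ne f(v^j)\}$. Put
$$\theta=\frac{\varepsilon\beta(p/2)^k}{4k},\qquad\eta=\frac{\theta\beta p}{32}.$$
The distribution $Q=(D^++D^-)/2$ can be sampled, and it satisfies $D/2\le Q\le D/(2\beta)$ pointwise. Learn an improper hypothesis $\hat f$ with $Q(\hat f\ne f)\le\eta$.

By smoothness, $Q\{v:\hat f(v^j)\ne f(v^j)\}\le\eta/(\beta p)$. Hence $\hat I_j=Q\{v:\hat f(v)\ne\hat f(v^j)\}$ differs by at most $\theta/16$ from $Q\{v:f(v)\ne f(v^j)\}$. It follows that $\hat I_j\ge7\theta/16$ if $I_j\ge\theta$, and that $\hat I_j\le\theta/8$ if $I_j\le\beta\theta/8$.

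Estimate every $\hat I_j$ within $\theta/16$, and let $J$ be the set of variables whose estimate is at least $\theta/4$. With probability at least $0.97$, the set $J$ contains every variable with $I_j\ge\theta$ and none with $I_j\le\beta\theta/8$.

A variable that is absent from the first $d$ tests of every list has $I_j\le k2^{-pd}$, by Proposition 2(a). Thus
$$|J|\le k\lceil p^{-1}\log(8k/(\beta\theta))\rceil=O(\lambda).$$
If this bound fails, return the empty set. Otherwise let $\mathcal H_1$ consist of all functions of $k$ lists on $J$. There are $2^{O(\lambda\log\lambda)}$ of them, and $1/\eta=2^{O(\lambda)}$, which gives the time bound.

To find a good member of $\mathcal H_1$, process the lists of $f$ in turn, simplifying each under the assignments made so far. If the current list tests a variable outside $J$, fix the first such variable so that its test succeeds. This ends the list at that point. After at most $k$ assignments, we have a restriction $h$ of $f$ that lies in $\mathcal H_1$.

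Make these assignments one at a time on a vector drawn from $D$. By Proposition 2(b), each changes the value of $f$ with probability at most $(2/p)^k\theta$. Hence $D(h\ne f)\le\varepsilon\beta/4$, and both conditional errors are at most $\varepsilon/4$. □

The next lemma uses two devices from [11]. One isolates a term by conditioning on $k$ literals, and the other merges terms by keeping their common literals.

**Lemma 9** *Let $d=\lceil p^{-1}\log(8k/\varepsilon)\rceil$ and $\beta_0=(p/2)^{kd}$. In time $\mathrm{poly}(n,1/\varepsilon,1/p)$ one can produce a set $\mathcal H_2$ of $k$-term DNF formulas with the following property. If $D(f)<\beta_0$, then with probability at least $0.97$ it contains an $\varepsilon/2$-approximation of $f$.*

**Proof:** Call a tuple $e$ *accepting* if $\emptyset\ne C_e\subseteq f$. Every accepting tuple has $e_i>d$ for some $i$. Otherwise $C_e$ would have at most $kd$ literals and probability at least $\beta_0$.

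Call an accepting tuple *heavy* if $D^+(C_e)\ge\varepsilon/(4(n+1)^k)$. The other accepting cells have total $D^+$-probability at most $\varepsilon/4$. Let $E$ be the set of coordinatewise minimal accepting tuples that lie at or below a heavy tuple. Every heavy cell is contained in $u_e$ for some $e\in E$.

We first show that $|E|$ is at most a constant $c(k)$. Let $e$ and $e'$ be distinct tuples in $E$ at which the $k$ lists have the same vector of outputs. Their coordinatewise minimum $m$ also has these outputs, so minimality forces $C_m=\emptyset$. Each literal of $u_m$ holds on both $C_e$ and $C_{e'}$, and each literal of $r_m$ holds on at least one of them. Therefore there are $i$ and $j$, with $e_i<e'_i$ and $e'_j<e_j$, such that the literal at $e_i$ in list $i$ is the negation of the literal at $e'_j$ in list $j$.

Order the tuples with a given output vector arbitrarily. Color each pair, with $e$ before $e'$, by such an $(i,j)$. In a monochromatic triple $e,e',e''$, the literals at $e_i$ and $e'_i$ in list $i$ would both negate the literal at $e''_j$ in list $j$. This is impossible, since $e_i<e'_i$ and a list repeats no variable. Ramsey's theorem now bounds $|E|$.

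We next recover $u_e$ for each $e\in E$. Minimality gives $f\wedge r_e=C_e$. If $e^*\ge e$ is heavy, overwriting at most $k$ coordinates to satisfy $r_e$ maps $C_{e^*}$ into $C_e$. Proposition 2(b) yields
$$D^+(C_e)\ge(p/2)^k\,\frac{\varepsilon}{4(n+1)^k}.$$
Within $C_e$, every free variable takes each value with probability at least $p/2$. Draw polynomially many positive examples. With probability at least $0.97$, for every $e\in E$, the literals common to the examples that satisfy $r_e$ are exactly the literals of $C_e$. Deleting a suitable subset of the literals of $r_e$ leaves $u_e$. By trying all terms $r$ with at most $k$ literals and all such deletions, we obtain a family $\mathcal U$ of $n^{O(1)}$ terms that contains $u_e$ for every $e\in E$.

Let $\hat{\mathcal U}$ consist of FALSE and of the terms formed by the common literals of between one and $c(k)$ members of $\mathcal U$. Let $\mathcal H_2$ consist of all disjunctions of $k$ terms from $\hat{\mathcal U}$.

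For each $i$, let $t_i$ be formed by the literals common to all $u_e$ with $e\in E$ and $e_i>d$, and let $t_i$ be FALSE if there is no such $e$. Then $h=t_1\vee\dots\vee t_k$ belongs to $\mathcal H_2$ and contains every heavy cell. Each $t_i$ other than FALSE includes the negations of the first $d$ literals of list $i$. Since $D(\neg f)\ge1/2$, we get $D^-(h)\le2k2^{-pd}\le\varepsilon/4$. □

**Theorem 3** *For every constant $k$, the class $\mathcal F_{k\text{-list}}$ can be properly learned under $\mathcal S_p$, from examples alone, in time*
$$n^{O(1)}2^{O(\Lambda'\log\Lambda')},\qquad\Lambda'=p^{-2}\log(2/p)\log(4/\varepsilon).$$
*For constant $p$ and $\varepsilon\le1/4$, this is $n^{O(1)}(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. Under the promise $\varepsilon\le D(f)\le1-\varepsilon$, the bound holds with $\Lambda=p^{-1}\log(4/(\varepsilon p))$ in place of $\Lambda'$.*

**Proof:** Under the promise, take the candidates of Lemma 8 with $\beta=\varepsilon$, so that $\lambda\le2\Lambda$.

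Without the promise, take $\beta=\beta_0$, so that $\lambda=O(\Lambda')$. Add the candidates of Lemma 9 for $f$, and the negations of its candidates for $\neg f$. Terms are decision lists, so all candidates belong to $\mathcal F_{k\text{-list}}$.

In either case, the resulting set $\mathcal H$ contains an $\varepsilon/2$-approximation with probability at least $0.97$. Draw $O(\varepsilon^{-1}\log(|\mathcal H|+2))$ new examples from each oracle, and output a candidate whose two empirical errors are below $3\varepsilon/4$. By Chernoff bounds, the overall success probability is at least $9/10$. □

## 6 Threshold functions

Every decision list is a linear threshold function. For this larger class the analogue of Theorem 3 fails unless NP = RP, even with constant error and with $p$ tending to 1.

We use Theorem 1.1 of Ghoshal and Saket [7]. For all constants $K'$ and $\nu'>0$, given an explicit distribution of labeled points $(x,a)\in\Sigma^N\times\Sigma$, it is NP-hard to distinguish the following two cases.

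- (Yes) Some 2-term DNF formula gives every label correctly.
- (No) Every function of $K'$ threshold functions is correct with probability at most $1/2+\nu'$.

The reduction repeats coordinates, as Bary-Weisberg, Daniely and Shalev-Shwartz [3] did for local queries, and then adds noise.

**Theorem 4** *Fix $0<\gamma<1/2$, $0<\nu<1/2$ and $K'\ge2$. Unless* NP = RP*, no polynomial-time algorithm learns disjunctions of two threshold functions by functions of $K'$ threshold functions, from examples and with $\varepsilon=1/2-\nu$, under $\mathcal S_p$ with $p=1-n^{-1/2+\gamma}$.*

**Proof:** Take an instance of the problem above with $\nu'=\nu/4$. If one label has probability above $1/2+\nu'$, answer Yes. Otherwise choose $m=\mathrm{poly}(N)$ so that $n=Nm$ satisfies $n^\gamma\ge N^2$. Choose a power $\rho$ of $1/2$ between $n^{-1/2+\gamma}/4$ and $n^{-1/2+\gamma}/2$.

Draw $(x,a)$, repeat each bit of $x$ exactly $m$ times, and flip every resulting bit independently with probability $(1-\rho)/2$. Call the result $v$. Its distribution is a mixture of $\frac{1-\rho}{1+\rho}$-smooth distributions, so it is $p$-smooth.

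In the Yes case, consider a term $t$ of the formula, with $s\le N$ literals. Count the true literals among their $sm$ repetitions in $v$. The expected count is $sm(1+\rho)/2$ if $t(x)=1$, and it is smaller by at least $\rho m$ otherwise. Compare the count with the threshold $sm(1+\rho)/2-\rho m/2$. By Hoeffding's inequality, this computes $t(x)$ except with probability at most
$$\exp\big(-\rho^2m/(2N)\big)\le\exp(-n^\gamma/32).$$
So a disjunction $f$ of two threshold functions satisfies $f(v)=a$ except with exponentially small probability. Conditioning on $a$ then simulates POS and NEG up to exponentially small statistical distance. With probability at least $9/10-o(1)$, the learner returns an $h$ with $\Pr[h(v)=a]\ge1/2+\nu-o(1)$.

In the No case, let $h$ be any function of $K'$ threshold functions. For each fixed pattern of flips, $h(v)$ is a function of $K'$ threshold functions of $x$. Hence $\Pr[h(v)=a]\le1/2+\nu/4$.

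Running the learner up to its time bound and estimating $\Pr[h(v)=a]$ distinguishes the two cases. Thus NP ⊆ BPP, which implies NP = RP. □
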